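# Support vector regression in Besov and mixed smooth Besov spaces: the exact rate between linear estimators and deep learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On Besov balls with $p<2$, deep ReLU networks attain the minimax rate up to logarithms, while every linear estimator is polynomially slower (Suzuki, 2019). This covers kernel ridge regression with any kernel. We determine how much of the separation survives when the squared loss is replaced by the squared $\epsilon$-insensitive loss of support vector regression (SVR), with predictions clipped as for the networks. Optimized over all kernels and tuning parameters, the rate exponent of SVR is exactly the harmonic mean of the linear and minimax exponents. Thus a kernel chosen before seeing the data can beat every linear estimator by a power of the sample size, and deep learning still beats every such kernel. If the tube width $\epsilon$ may take two values depending on the input, the remaining gap disappears. The same results hold in mixed smooth Besov spaces.

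## 1 Introduction

A common explanation for the success of deep learning is that a network chooses its features from the data, whereas a kernel method fixes them in advance. Suzuki (2019) made this quantitative for Besov spaces $B^s_{p,q}$ with $p<2$, whose members have spatially inhomogeneous smoothness. He showed that sparse deep ReLU networks are minimax optimal up to logarithms. They therefore beat the lower bound of Donoho & Johnstone (1998) and Zhang et al. (2002) for estimators that are linear in the responses. Similar separations are known for piecewise smooth functions (Imaizumi & Fukumizu, 2019), sparse classes (Hayakawa & Suzuki, 2020), anisotropic Besov spaces (Suzuki & Nitanda, 2021) and Radon-domain variation spaces (Parhi & Nowak, 2023).

These comparisons cover kernel ridge regression, but a kernel method with a non-quadratic loss is not linear. Dimension arguments (Allen-Zhu & Li, 2019; Kamath et al., 2020) do apply to any loss. On the classes considered here, however, they give only the squared Kolmogorov $n$-width, which is $o(1/n)$ and yields no separation. Existing analyses of support vector machines treat particular kernels and homogeneous smoothness (Eberts & Steinwart, 2013), or high-dimensional asymptotic models (Sifaou et al., 2021; Canatar & Chung, 2024). To our knowledge, it has not been known whether SVR with an arbitrary kernel obeys the linear lower bound, or whether it can be minimax optimal.

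In this paper we answer both questions for the squared $\epsilon$-insensitive loss, which gives kernel ridge regression at $\epsilon=0$. Our contributions are as follows; see Table 1.

- **(i)** We construct a data-independent kernel for which SVR is polynomially faster than every linear estimator. Hence the linear lower bound does not extend to kernel methods in general.
- **(ii)** We prove a lower bound, matching up to logarithms, for every kernel, regularization parameter and tube width. Hence deep learning keeps a polynomial advantage, whose exponent we determine.
- **(iii)** We show that SVR with two tube widths is minimax optimal up to logarithms. Hence no polynomial separation holds against all kernel methods with a convex loss $\ell(x,y,f(x))$.

**Table 1.** The best worst-case risk is $n^{-\gamma}$ up to logarithms. Here $\beta=s/d$ for Besov spaces, $\beta=s$ for mixed smooth Besov spaces, and $\rho=\beta-1/p+1/2$.

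| Method | $1/\gamma$ | $\gamma$ for $\beta=3/2$, $p=1$ | Reference |
|---|---|---|---|
| Linear estimators | $1+\frac1{2\rho}$ | $2/3$ | Donoho & Johnstone (1998) |
| SVR | $1+\frac1{4\rho}+\frac1{4\beta}$ | $12/17$ | Theorems 1 and 2 |
| SVR with two widths | $1+\frac1{2\beta}$ | $3/4$ | Theorem 3 |
| Deep learning | $1+\frac1{2\beta}$ | $3/4$ | Suzuki (2019) |

## 2 Set up of function spaces and estimators

Let $\Omega=[0,1]^d$, $s>0$ and $r=\lfloor s\rfloor+1$. Write $\Delta_h^rf(x)$ for the $r$-th difference with step $h$, set to zero unless $x,x+rh\in\Omega$.

**Definition 1 (Besov and m-Besov spaces).** With $w(f,t)=\sup_{\|h\|\le t}\|\Delta_h^rf\|_p$, put
$$\|f\|_{B^s_{p,q}}=\|f\|_p+\|t^{-s}w(f,t)\|_{L^q(dt/t)}.$$
For nonempty $e\subset\{1,\dots,d\}$, define $w^e(f,t)$ in the same way, taking an $r$-th difference of step at most $t_i$ in every coordinate $i\in e$. The mixed smooth (m-Besov) norm is
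$$\|f\|_{MB^s_{p,q}}=\|f\|_p+\sum_e\Big\|w^e(f,t)\prod_{i\in e}t_i^{-s}\Big\|_{L^q([0,1]^e,\ \prod dt_i/t_i)}.$$

We treat both spaces together. Throughout, $\mathcal F$ is either the unit ball of $B^s_{p,q}$ with $\beta=s/d$, or the unit ball of $MB^s_{p,q}$ with $\beta=s$. We assume
$$1\le p<2,\qquad 0<q\le\infty,\qquad \beta>1/p.$$
For $d=1$ this includes all parameters for which Suzuki (2019, Proposition 3) obtains a separation, except the endpoint $s=p=q=1$. The number $\rho=\beta-1/p+1/2$ then satisfies
$$1/2<\rho<\beta<2\rho. \tag{1}$$

The class $\mathcal F$ is uniformly bounded. Fix a bound $F\ge1$, and write $\bar g=\min\{\max\{g,-F\},F\}$. Constants $c,C>0$ depend only on $s,p,q,d,F$, and $\tilde O$ hides a power of $\log n$.

We observe
$$y_i=f^{\mathrm o}(x_i)+\xi_i\qquad(i=1,\dots,n),$$
where $f^{\mathrm o}\in\mathcal F$, the $x_i$ are uniform on $\Omega$, the $\xi_i$ are $N(0,1)$, and all are independent. Put
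$$\phi_\epsilon(u)=\operatorname{sign}(u)(|u|-\epsilon)_+,\qquad \nu(\epsilon)=P(|\xi_1|>\epsilon).$$

**Definition 2 (SVR).** Let $k$ be a Borel positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H_k$. For $\lambda>0$ and $\epsilon\ge0$, let
$$\hat f=\operatorname*{argmin}_{f\in\mathcal H_k}\ \sum_{i=1}^n\big(|y_i-f(x_i)|-\epsilon\big)_+^2+\lambda\|f\|_{\mathcal H_k}^2 .$$
With $\bar f$ the clipping of $\hat f$, the risk is
$$R_n(k,\lambda,\epsilon)=\sup_{f^{\mathrm o}\in\mathcal F}\mathrm E\|\bar f-f^{\mathrm o}\|_2^2 .$$

This is the quadratic version of SVR (Vapnik, 1998; Cristianini & Shawe-Taylor, 2000), without offset. Clipping is standard for support vector machines (Steinwart & Christmann, 2008) and is also part of Suzuki's estimator. The triple $(k,\lambda,\epsilon)$ may depend on $n$ and $\mathcal F$, but not on the data. The width $\epsilon$ is a number unless we explicitly allow a function $\epsilon(x)$.

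Define three exponents by
$$\gamma_{\rm deep}=\frac{2\beta}{2\beta+1},\qquad \gamma_{\rm lin}=\frac{2\rho}{2\rho+1},\qquad \frac1{\gamma_{\rm svr}}=\frac12\Big(\frac1{\gamma_{\rm deep}}+\frac1{\gamma_{\rm lin}}\Big).$$
Then $\gamma_{\rm lin}<\gamma_{\rm svr}<\gamma_{\rm deep}$. Deep ReLU networks have risk $\tilde O(n^{-\gamma_{\rm deep}})$ on $\mathcal F$, and every estimator has worst-case risk at least $cn^{-\gamma_{\rm deep}}$ (Suzuki, 2019, Section 4).

## 3 Expressive power analysis

We first ask which maps from data to predictions SVR can realize. They include the following feed-forward computations, in which the observations themselves act as nonlinear units.

**Definition 3 (Cascade).** A cascade consists of the following objects, all fixed before the data are drawn:

- a measurable partition of the input space into ordered *blocks* $A_1,\dots,A_B$;
- a width $\epsilon(x)\ge0$ that is constant on each block;
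- finitely many pairs $(u_l,v_l)$ of bounded measurable functions, where $u_l$ vanishes outside one block $A_{b_l}$ and $v_l$ vanishes on $A_1\cup\dots\cup A_{b_l}$.

Its output is the function $g$ determined, block by block, by
$$g(x)=\sum_l v_l(x)\sum_{i=1}^n u_l(x_i)\,\phi_{\epsilon(x_i)}\big(y_i-g(x_i)\big).$$

We call the inner sums *readings*. The prediction on each block is thus an arbitrary fixed linear function of the readings from earlier blocks.

**Lemma 1 (Realization of a cascade by SVR).** *For every cascade on $\Omega$, every $n$ and every $\zeta>0$, there is a real-analytic kernel such that SVR with $\lambda=1$ and the cascade's width satisfies*
$$\sup_{\|f^{\mathrm o}\|_\infty\le F}\mathrm E\|\bar f-\bar g\|_2^2\le\zeta .$$
*The same holds for the unsquared loss $(|y-f(x)|-\epsilon)_+$.*

The proof is in Appendix A. A kernel is symmetric, whereas a cascade passes information in one direction. We obtain this direction by adding a diagonal spike whose height grows rapidly from block to block.

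Spiky kernel components were used by Haas et al. (2023) to obtain benign overfitting. Girosi (1998) connected SVR with sparse approximation through its dual. Chatziafratis et al. (2019) encoded computations in online gradient descent by choosing the training examples. In Lemma 1 the examples are random and noisy, and only the kernel is chosen.

The lemma does not make computation free. The input to a unit is the prediction on its block, so every intermediate value is charged to the risk. Every unit also emits noise. The main work in the upper bounds is to control these two costs.

## 4 Estimation error analysis

### 4.1 Estimation error with one tube width

**Theorem 1.** *For every $n\ge2$ there are a real-analytic kernel $k_n$ and a width $\epsilon_n=O(\sqrt{\log n})$ such that*
$$R_n(k_n,1,\epsilon_n)=\tilde O(n^{-\gamma_{\rm svr}}).$$
*The same holds for the unsquared loss.*

The proof is in Appendix B. It builds a cascade that performs an iterative form of wavelet thresholding (Donoho & Johnstone, 1998). The exponent cannot be improved.

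**Theorem 2.** *For all sufficiently large $n$,*
$$\inf_{k,\ \lambda>0,\ \epsilon\ge0}R_n(k,\lambda,\epsilon)\ \ge\ c\,\big(n\log^{3/2}n\big)^{-\gamma_{\rm svr}}.$$

The proof is in Appendix C. It combines two opposing constraints, in which $R=R_n(k,\lambda,\epsilon)$.

**Proposition 1 (A narrow tube lets noise in).** *If $R\le c$, then*
$$\nu(\epsilon)\,R^{-1/(2\rho)}\le C(1+\epsilon)^4\,nR .$$

**Proposition 2 (A wide tube discards information).** *If $R\le c$ and $2\le\epsilon_0\le\epsilon$, then*
$$R^{-1/(2\beta)}\le C\epsilon_0^2\,nR\,\big(\nu(\epsilon_0)+R\big).$$

To interpret them, let $n_{\rm lin}$ and $n_{\rm deep}$ be the sample sizes that linear estimators and deep learning need for a given accuracy. Ignoring logarithms and the last term in Proposition 2, SVR needs
$$n/\nu(\epsilon)\gtrsim n_{\rm lin}\qquad\text{and}\qquad n\,\nu(\epsilon)\gtrsim n_{\rm deep}.$$
Its optimal sample size is the geometric mean $\sqrt{n_{\rm lin}n_{\rm deep}}$.

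**Remark.** For $\epsilon=0$, the proof of Proposition 1 applies to every clipped linear estimator and gives risk at least $cn^{-\gamma_{\rm lin}}$. So clipping alone does not explain Theorem 1. Proposition 1 also shows that no width $\epsilon=o(\sqrt{\log n})$ improves the linear exponent.

### 4.2 Estimation error with two tube widths

The two constraints conflict because a single width must both collect information and suppress noise. Separating these tasks removes the gap.

**Theorem 3.** *For every $n\ge2$ there are a real-analytic kernel $k_n$ and a two-valued width $\epsilon_n(x)$, both independent of the data, such that*
$$R_n(k_n,1,\epsilon_n(\cdot))=\tilde O(n^{-\gamma_{\rm deep}}).$$
*The same holds for the unsquared loss.*

The proof is in Appendix B. Thus a fixed kernel, a Hilbert norm penalty and a convex loss suffice for spatial adaptivity. On m-Besov balls $\beta=s$, so the exponents in Theorems 1–3 do not depend on $d$.

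## 5 Conclusion

On spatially inhomogeneous Besov and m-Besov balls, the advantage of deep learning extends from kernel ridge regression to SVR. The gap in the sample complexity exponent is exactly halved. It vanishes when two tube widths are allowed.

Our kernels depend on $n$ and are very badly conditioned. They show which lower bounds can hold for all kernels, and are not practical proposals. We have not determined the logarithmic factors or the best exponent without clipping. For the unsquared loss we proved only the upper bounds. As with the linear lower bound, data-driven tuning is outside the scope of Theorem 2.

## A Proof of Lemma 1

Write $\phi_i=\phi_{\epsilon(x_i)}$. The SVR objective is differentiable and strongly convex, so $\hat f$ is the unique solution of
$$\lambda\hat f=\sum_i\phi_i\big(y_i-\hat f(x_i)\big)\,k(x_i,\cdot). \tag{2}$$
For $\lambda=1$, this says that $\hat f=\sum_i\alpha_ik(x_i,\cdot)$, where $\alpha$ is the unique minimizer of
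$$\tfrac12\alpha^\top(K+I)\alpha-\alpha^\top y+\sum_i\epsilon(x_i)|\alpha_i| \tag{3}$$
and $K$ is the Gram matrix. In particular, $\alpha$ is continuous in $K$.

**A discontinuous kernel.** Let $b(x)\ge1$ be the index of the block containing $x$. For $0<\eta<1$ put $h_l=\eta^{1/2}u_l+\eta^{-1/2}v_l$ and
$$k^0_\eta(x,x')=\sum_l\eta^{-2b_l}h_l(x)h_l(x'),\qquad k_\eta(x,x')=k^0_\eta(x,x')+\eta^{-2b(x)}\mathbf 1\{x=x'\}.$$
Both kernels are positive semidefinite.

Fix distinct inputs and any $y$, and run SVR with $k_\eta$. Away from the inputs, $\hat f$ equals $g_\eta=\sum_i\alpha_ik^0_\eta(x_i,\cdot)$. The optimality condition for (3) is
$$(1+\eta^{-2b(x_i)})\,\alpha_i=\phi_i\big(y_i-g_\eta(x_i)\big).$$
Hence
$$g_\eta(x)=\sum_i\Gamma_\eta(x,x_i)\,\phi_i\big(y_i-g_\eta(x_i)\big),\qquad \Gamma_\eta(x,x')=\frac{k^0_\eta(x,x')}{1+\eta^{-2b(x')}}.$$

The $l$-th term of $\Gamma_\eta(x,x')$ is zero if $b(x')<b_l$, and is $O(\eta)$ if $b(x')>b_l$. If $b(x')=b_l$, it equals
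$$\frac{(\eta u_l(x)+v_l(x))\,u_l(x')}{1+\eta^{2b_l}}.$$
So $\Gamma_\eta(x,x')\to\Gamma(x,x'):=\sum_lv_l(x)u_l(x')$ uniformly as $\eta\to0$.

Let boldface denote restriction to the inputs, and take absolute values entrywise. Since each $\phi_i$ is 1-Lipschitz,
$$|\mathbf g_\eta-\mathbf g|\le|\mathbf \Gamma_\eta|\,|\mathbf g_\eta-\mathbf g|+|\mathbf \Gamma_\eta-\mathbf \Gamma|\,|\phi(y-\mathbf g)|.$$
The matrix $|\mathbf\Gamma|$ is strictly block triangular, so the spectral radius of $|\mathbf\Gamma_\eta|$ tends to zero. For small $\eta$, the inverse $(I-|\mathbf\Gamma_\eta|)^{-1}$ is therefore nonnegative and bounded. It follows that $\mathbf g_\eta\to\mathbf g$, and then $g_\eta\to g$ everywhere.

If $\|f^{\mathrm o}\|_\infty\le F$, the conditional density of $y$ is at most the integrable function $\prod_i\sup_{|a|\le F}\varphi(y_i-a)$, where $\varphi$ is the standard normal density. Dominated convergence gives $\mathrm E\|\bar f-\bar g\|_2^2\to0$ uniformly in $f^{\mathrm o}$.

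**Smoothing.** Fix a small $\eta$. Choose polynomials $h_{l,m}\to h_l$ and $w_m\to\eta^{-b(\cdot)}$ almost everywhere. The kernels
$$\sum_l\eta^{-2b_l}h_{l,m}(x)h_{l,m}(x')+w_m(x)w_m(x')e^{-m\|x-x'\|^2}$$
are analytic and positive semidefinite. For almost every $(x,x_1,\dots,x_n)$, their values on these points converge to those of $k_\eta$. Continuity of $\alpha$ and the same domination finish the proof.

**The unsquared loss.** Here (3) has $K$ in place of $K+I$, with the constraints $|\alpha_i|\le1/2$. The Gram matrix of $k_\eta$ is positive definite. Without the constraints, the argument above applies with $\eta^{-2b}$ in place of $1+\eta^{-2b}$, and it also gives $\alpha\to0$. The constraints are thus inactive for small $\eta$, and the rest is unchanged. ∎

## B Proofs of Theorems 1 and 3

By Lemma 1 it suffices to construct a cascade with the stated risk. We may assume that $n$ is large.

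### B.1 Preparation

**Labels.** We may work on $\Omega\times[0,1]$, where each input $x$ has an independent uniform *label* $\omega$ on which $f^{\mathrm o}$ does not depend.

To see this, keep the first $m$ binary digits of the first coordinate of $x$. Deal its remaining digits alternately to that coordinate and to $\omega$. This defines a measure-preserving map $x\mapsto(\tilde x,\omega)$ with $\|\tilde x-x\|\le2^{-m}$, along which a cascade can be pulled back. The class $\mathcal F$ is totally bounded in $L^2$ by Lemma 5, and continuous functions are dense. Hence
$$\sup_{f\in\mathcal F}\int|f(x)-f(\tilde x)|^2dx\to0\qquad(m\to\infty).$$
For fixed $n$, the total variation distance between the sample laws under $f(x)$ and $f(\tilde x)$ therefore tends to zero uniformly. The clipped loss is bounded, so the difference between the risks also tends to zero uniformly.

Every block will have the form $\Omega\times I$ for an interval $I$. We call $|I|$ its length.

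**Parameters.** For Theorem 1 let $\delta=n^{-\gamma_{\rm svr}}$, and for Theorem 3 let $\delta=n^{-\gamma_{\rm deep}}$. Put
$$\Lambda=\lceil\log n\rceil,\qquad N=\delta^{-1/(2\beta)},\qquad M=\delta^{-1/(2\rho)}.$$
For Theorem 1 set $\nu_1=\nu_2=\sqrt{N/M}$. For Theorem 3 set $\nu_1=1$ and $\nu_2=N/M$. Define $\epsilon_1,\epsilon_2=O(\sqrt\Lambda)$ by $\nu(\epsilon_i)=\nu_i$. In both cases,
$$n\nu_1=N/\delta,\qquad M\nu_2=n\delta\ge N,\qquad N\nu_1^2\ge N^2/M,\qquad N\le M\le1/\delta. \tag{4}$$
By (1), each of $\nu_2$, $1/N$ and $M/N^2$ is a negative power of $n$.

Choose the integer $T=O(\Lambda)$ with $(M/N^2)^{1/4}\le2^T\delta<2(M/N^2)^{1/4}$. For $0\le t\le T$ put
$$\delta_t=2^{T-t}\delta,\qquad M_t=\delta_t^{-1/(2\rho)}.$$
Then $M_0\le1/\delta_0\le N$ and $M_t\delta_t\le n^{-c}$.

**Basis.** Take the basis $(\psi_j)$ and levels $\ell(j)$ of Lemma 5, and let $\theta_j=\langle f^{\mathrm o},\psi_j\rangle$. Put $J_t=\{j:2^{\ell(j)}\le M_t\}$. Let $P_t$ be the orthogonal projection onto $V_t=\operatorname{span}\{\psi_j:j\in J_t\}$. Lemma 5, with Cauchy–Schwarz on each level, gives
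$$\Big\|\sum_{j\in J_t}\psi_j^2\Big\|_\infty=\tilde O(M_t),\quad \|f^{\mathrm o}-P_tf^{\mathrm o}\|_2^2=\tilde O(\delta_t),\quad \|f^{\mathrm o}-P_tf^{\mathrm o}\|_\infty^2=\tilde O(M_t\delta_t). \tag{5}$$
Consequently,
$$g\in V_t,\ \ \|f^{\mathrm o}-g\|_2^2=\tilde O(\delta_t)\quad\Longrightarrow\quad\|f^{\mathrm o}-g\|_\infty\le n^{-c}. \tag{6}$$

**Thresholds.** For $j\in J_t$ put
$$\kappa_j=\max\{1,2^{\ell(j)}/N\},\qquad\tau_{j,t}^2=\Lambda^2\kappa_j\delta_t/N.$$
Then $n^{-1/2}\le\tau_{j,t}\le1$, and
$$\sum_{j\in J_t}\kappa_j^{-1}=\tilde O(N),\qquad\sum_{j\in J_t}\min\{\theta_j^2,\tau_{j,t}^2\}=\tilde O(\delta_t). \tag{7}$$

The first bound holds because there are $O(\Lambda)$ levels and level $\ell$ has $\tilde O(2^\ell)$ members. For the second, it suffices to show $\sum_{j\in J_T}\min\{\theta_j^2,\kappa_j\delta/N\}=\tilde O(\delta)$. The levels with $2^\ell\le N$ contribute $\tilde O(\delta)$. For the others, use $\min\{a^2,b^2\}\le|a|^p|b|^{2-p}$. Level $\ell$ then contributes at most
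$$\tilde O(1)\,2^{-\ell\rho p}\,(2^\ell\delta/N^2)^{p(\beta-\rho)}.$$
The expression after $\tilde O(1)$ decreases in $\ell$ because $\beta<2\rho$, and it equals $\delta$ at $2^\ell=N$. This proves (7).

### B.2 Sensors and gates

We use *sensor blocks* with tube width $\epsilon_1$ and *gate blocks* with tube width $\epsilon_2$. Gate blocks have length $\Lambda^6/n$, and all other blocks are longer. Call observation $i$ *loud* if $|\xi_i|>\epsilon_2-2/\Lambda$. By Lemma 7 this has probability at most $C\nu_2$.

Let $G$ be the event on which:

- $|\xi_i|\le\Lambda$ for all $i$;
- each block $I$ contains $a_I\,n|I|$ observations, where $|a_I-1|\le\Lambda^{-2}$;
- each gate block contains at most $\Lambda$ loud observations.

Gaussian and binomial tail bounds give $P(G^c)\le n^{-5}$. For the third item, the failure probability per block is at most $(C\Lambda^6\nu_2)^\Lambda$.

**Sensors.** Let $\Psi(u)=\mathrm E\phi_{\epsilon_1}(\xi+u)$. Then $\Psi(0)=0$ and $\Psi'(u)=P(|\xi+u|>\epsilon_1)\in[\nu_1,1]$. For $|u|\le1/\Lambda$, Lemma 7 gives $|\Psi''(u)|\le C\Lambda\nu_1$, so
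$$|\Psi(u)-\nu_1u|\le C\Lambda\nu_1u^2. \tag{8}$$

Suppose the prediction on a sensor block $I$ is $g(x)$, and put $e=f^{\mathrm o}-g$. Its readings are
$$Z_j=\frac1{n|I|}\sum_{\omega_i\in I}\psi_j(x_i)\,\phi_{\epsilon_1}\big(y_i-g(x_i)\big).$$
Condition on all labels, assuming $a_I\le2$, and on the observations in earlier blocks. Then $g$ is fixed and the summands are independent.

Suppose that $\mathrm E|\phi_{\epsilon_1}(\xi+e(x))|^m\le m!\,\sigma^2B^{m-2}$ for almost all $x$ and all integers $m\ge2$. Bernstein's inequality gives, with probability at least $1-n^{-10}$,
$$\big|Z_j-a_I\langle\Psi(e),\psi_j\rangle\big|\le C\sigma\sqrt{\frac\Lambda{n|I|}}+CB\|\psi_j\|_\infty\frac\Lambda{n|I|}. \tag{9}$$
We may always take $\sigma=B=C(1+\|e\|_\infty)$. If $\|e\|_\infty\le1/\Lambda$, Lemma 7 allows $\sigma^2=C\nu_1$ and $B=C$.

The cascade has at most $n^2$ sensor readings. We add (9) for all of them to the event $G$, which then satisfies $P(G^c)\le n^{-4}$.

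**Gates.** A gate has a fixed threshold $0<\tau\le1$. It also has a scalar input $z$ and a baseline function $g$, both linear in earlier readings. It occupies $H=10\Lambda$ consecutive gate blocks $I_0,\dots,I_{H-1}$. The prediction on $I_h$ is $g(x)-U_h$, where
$$U_0=\frac z{\Lambda\tau},\qquad U_{h+1}=\frac2{\Lambda^6}\sum_{\omega_i\in I_h}\phi_{\epsilon_2}\big(y_i-g(x_i)+U_h\big).$$
Its output is $o=\Lambda\tau2^{-H}U_H$. Each $U_{h+1}$ is a reading from $I_h$, so this is allowed by Definition 3.

**Lemma 2.** *On $G$, if $\|f^{\mathrm o}-g\|_\infty\le1/\Lambda$, the following hold.*

*(a) $|o-az|\le7\Lambda^2\tau$ for some $a=1+O(1/\Lambda)$.*

*(b) If $|z|\le\tau$, then $|o|\le n^{-6}$, and $U_{h+1}=0$ whenever $I_h$ has no loud observation.*

*Proof.* Each summand defining $U_{h+1}$ is within $3\Lambda$ of $U_h$. Thus $U_{h+1}=2a_{I_h}(U_h+\eta_h)$ with $|\eta_h|\le3\Lambda$, and
$$2^{-H}U_H=U_0\prod_ha_{I_h}+\sum_h2^{-h}\eta_h\prod_{h'\ge h}a_{I_{h'}}.$$
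All the products are $1+O(1/\Lambda)$, which proves (a).

If $|U_h|\le1/\Lambda$, only loud observations contribute to $U_{h+1}$. There are at most $\Lambda$ of them, and each summand is at most $2\Lambda$ in absolute value. So $|U_{h+1}|\le4\Lambda^{-4}\le1/\Lambda$. Induction and $2^{-H}\le n^{-6}$ prove (b). ∎

### B.3 A pilot estimator

The cascade starts with $Q=\lceil4\Lambda/\nu_1\rceil$ sensor blocks of length $\delta/Q$. By (4), each has $n|I|\asymp N/\Lambda$. On block $h=0,\dots,Q-1$ the prediction is $g_h$, where
$$g_0=0,\qquad g_{h+1}=g_h+\tfrac12\sum_{j\in J_0}Z_j\psi_j$$
and the $Z_j$ are the readings of that block. We claim that on $G$, the function $f_0:=g_Q$ satisfies
$$\|f^{\mathrm o}-f_0\|_2^2=\tilde O(\delta_0). \tag{10}$$

Put $D_h=P_0f^{\mathrm o}-g_h$ and $D_\perp=f^{\mathrm o}-P_0f^{\mathrm o}$. Suppose that $\|D_h\|_2\le F$, which holds for $h=0$. By (5), $\|D_h+D_\perp\|_\infty=\tilde O(\delta_0^{-1/2})$. Therefore (9) gives
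$$D_{h+1}=D_h-\tfrac12a_IP_0\Psi(D_h+D_\perp)-\zeta,\qquad\|\zeta\|_2^2=\tilde O(\delta_0^{-2}/N).$$
Since $N\nu_1^2\ge N^2/M\ge\delta_0^{-4}$, we have $\|\zeta\|_2\le\nu_1\sqrt{\delta_0}$.

Write $\Psi(D_h+D_\perp)=\Psi(D_\perp)+\mu D_h$, where the function $\mu$ takes values in $[\nu_1,1]$. By (5) and (8), $\|\Psi(D_\perp)\|_2=\tilde O(\nu_1\sqrt{\delta_0})$. Since $D_h=P_0D_h$,
$$\|D_{h+1}\|_2\le(1-\nu_1/4)\|D_h\|_2+\tilde O(\nu_1\sqrt{\delta_0}).$$
This preserves the bound $\|D_h\|_2\le F$. After $Q$ steps it gives $\|D_Q\|_2\le Fe^{-\Lambda}+\tilde O(\sqrt{\delta_0})$, and (10) follows.

### B.4 Refinement

For $t=1,\dots,T$ we append the following stage.

1. Add a sensor block $I$ of length $\delta/(4\delta_t)$ with prediction $f_{t-1}$. Put $z_j=Z_j/\nu_1$ for $j\in J_t$.
2. For each $j\in J_t$, add a gate with input $z_j$, threshold $\tau_j=\tau_{j,t}$ and baseline $f_{t-1}$. Call its output $o_j$.
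3. Set $f_t=f_{t-1}+\sum_{j\in J_t}o_j\psi_j\in V_t$.

The total length used is at most $\delta+1/2+\tilde O(M/n)<1$. The remaining labels form a last block, with prediction $f_T$ and tube width $\epsilon_1$.

Say that $j$ *fires* at a stage if $|z_j|>\tau_j$. Let $\mathcal A_t$ consist of $J_0$ and all indices that have fired by stage $t$. We prove by induction that, on $G$,
$$\|f^{\mathrm o}-f_t\|_2\le2\Lambda^{K_0}\sqrt{\delta_t} \tag{11}$$
for a sufficiently large constant $K_0$. The case $t=0$ is (10).

Assume (11) at all earlier stages, and put $e=f^{\mathrm o}-f_{t-1}$ and $b=\Psi(e)/\nu_1-e$. Subscripts $j$ denote basis coefficients. By (6), $\|e\|_\infty\le n^{-c}$. By (8), for large $n$,
$$\|b\|_2\le C\Lambda\|e\|_\infty\|e\|_2\le\sqrt{\delta_t}. \tag{12}$$
The remaining $\tilde O$ terms in this induction do not depend on $K_0$.

Since $n|I|\nu_1=N/(4\delta_t)$ and $M_t\delta_t\le1$, inequality (9) gives
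$$z_j=a_I(e_j+b_j)+\zeta_j,\qquad|\zeta_j|\le C\sqrt{\Lambda\delta_t/N}\le\frac{\tau_j}{4\sqrt{\kappa_j}}. \tag{13}$$
Also, Lemma 2(b) gives $|e_j-\theta_j|\le n^{-5}$ for $j\notin\mathcal A_{t-1}$.

**Few indices fire.** If $j\in\mathcal A_t\setminus\mathcal A_{t-1}$, then (13) forces $|\theta_j|+|b_j|\ge\tau_j/2$. Hence
$$\tau_j^2\le16\min\{\theta_j^2,\tau_j^2\}+16b_j^2 .$$
By (7) and (12), the sum of $\kappa_j$ over these new indices is $\tilde O(N)$. The same holds for $J_0$, because $M_0\le N$. Summing over the $O(\Lambda)$ stages gives
$$|\mathcal A_t|\le\sum_{j\in\mathcal A_t}\kappa_j=\tilde O(N),\qquad\sum_{j\in\mathcal A_t}\tau_j^2=\tilde O(\delta_t). \tag{14}$$

**The error contracts.** Let $e'=f^{\mathrm o}-f_t$. For $j\in\mathcal A_t$, Lemma 2(a) and (13) give
$$|e'_j|\le\tfrac14|e_j|+2|b_j|+8\Lambda^2\tau_j .$$
For $j\in J_t\setminus\mathcal A_t$, we have $|z_j|\le\tau_j$, so $|\theta_j|\le2\tau_j+|b_j|$. Lemma 2(b) then gives
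$$|e'_j|\le|\theta_j|+n^{-5}\le2\min\{|\theta_j|,\tau_j\}+|b_j|+n^{-5}.$$
For $j\notin J_t$, we have $e'_j=\theta_j$. Combining these bounds with (5), (7), (12) and (14) yields
$$\|e'\|_2\le\tfrac14\|e\|_2+\Lambda^{K_0}\sqrt{\delta_t}$$
when $K_0$ is large enough. Since $\delta_{t-1}=2\delta_t$ and $1+\sqrt2/2<2$, this proves (11).

### B.5 The risk on all blocks

The clipped squared error of a prediction $g$ is at most $4F^2\min\{1,(g-f^{\mathrm o})^2\}$. On $G$, the pilot blocks contribute $O(\delta)$, because their total length is $\delta$. By (11), the last block and each refinement sensor contribute $\tilde O(\delta)$.

Now consider the gates of stage $t$. The baseline error on their blocks contributes $\tilde O(M_t\delta_t/n)=\tilde O(\delta)$. The remaining contribution is at most $C\Lambda^6/n$ times the sum of $\min\{1,U_h^2\}$ over these blocks. We split this sum into three parts.

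- Gates with $j\in\mathcal A_t$ contribute $\tilde O(N)$, by (14).
- By (7), (12) and (13), the first blocks of the other gates contribute at most
$$\sum_{j\in J_t\setminus\mathcal A_t}\min\Big\{1,\frac{z_j^2}{\tau_j^2}\Big\}\le C\sum_{j\in J_t}\Big(\frac{\min\{\theta_j^2,\tau_j^2\}+b_j^2+n^{-10}}{\delta_t/N}+\frac1{\kappa_j}\Big)=\tilde O(N).$$
- By Lemma 2(b), their later blocks contribute at most the number of loud observations in gate blocks. This number has expectation $\tilde O(M\nu_2)$.

By (4), all three parts are $\tilde O(n\delta)$. Summing over stages and adding $4F^2P(G^c)$, the risk is $\tilde O(\delta)$ uniformly on $\mathcal F$.

For Theorem 1 we have $\epsilon_1=\epsilon_2$, so the width is constant. For Theorem 3 it takes the two values $0$ and $\epsilon_2$. ∎

## C Proof of Theorem 2

### C.1 Preparation: leaving one observation out

Write $\phi=\phi_\epsilon$, and let $\mathrm{cl}(u)=u-\phi(u)$ be the projection of $u$ onto $[-\epsilon,\epsilon]$. The *tube* of $g$ is $\{(x,y):|y-g(x)|\le\epsilon\}$. Observations outside the tube of $\hat f$ are *support vectors*. By (2), adding or deleting observations inside this tube does not change $\hat f$. This is the classical fact behind leave-one-out bounds (Vapnik, 1998).

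Let $\hat f_{-i}$ be the solution without observation $i$, and put $\Delta_i=f^{\mathrm o}(x_i)-\hat f_{-i}(x_i)$. Note that $\Delta_i$ is independent of $\xi_i$.

**Lemma 3.** *Observation $i$ is a support vector if and only if $|\xi_i+\Delta_i|>\epsilon$. Moreover, with $k_x=(k(x,x_i))_i$,*
$$\hat f(x)=k_x^\top(K+\lambda I)^{-1}\big(y_i-\mathrm{cl}(\xi_i+\Delta_i)\big)_{i=1}^n .$$

*Proof.* Let $r_i=y_i-\hat f(x_i)$ and $h=\hat f-\hat f_{-i}$. Subtract the two equations (2) and take the inner product with $h$. Since $\phi$ is nondecreasing,
$$\lambda\|h\|_{\mathcal H_k}^2\le\phi(r_i)\,h(x_i).$$
If $|r_i|\le\epsilon$, then $h=0$. Otherwise $r_ih(x_i)\ge0$, so $\xi_i+\Delta_i=r_i+h(x_i)$ lies outside $[-\epsilon,\epsilon]$ on the same side as $r_i$. This proves the first claim and shows that $\mathrm{cl}(r_i)=\mathrm{cl}(\xi_i+\Delta_i)$.

The coefficients $\alpha_i=\phi(r_i)/\lambda$ satisfy $((K+\lambda I)\alpha)_i=y_i-\mathrm{cl}(r_i)$, which proves the formula. ∎

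We only assume a risk bound at sample size $n$, so we must transfer it to $n-1$. Put
$$\mathcal E(g)=\int\min\{1,(g-f^{\mathrm o})^2\}\,dx.$$
If $\|f^{\mathrm o}\|_\infty\le1/2$, then $\mathcal E(g)\le4\|\bar g-f^{\mathrm o}\|_2^2$.

**Lemma 4.** *If $f^{\mathrm o}\in\mathcal F$ and $\|f^{\mathrm o}\|_\infty\le1/2$, then*
$$\min\{\epsilon,1\}\ \mathrm E\min\{1,\Delta_i^2\}\le160R .$$

*Proof.* Assume $\epsilon>0$ and $i=n$, and put $\eta=\min\{\epsilon,1\}/20$. Let $P_{\rm in}(g)$ be the probability that a fresh observation lies in the tube of $g$. If $\mathcal E(g)\le1/2$, then $|g-f^{\mathrm o}|<1$ on at least half of $\Omega$. In that case $P_{\rm in}(g)\ge\varphi(2)\min\{\epsilon,1\}>\eta$.

Condition on the first $n-1$ observations. We claim that the conditional mean of $\mathcal E(\hat f)$ is at least $\eta\,\mathcal E(\hat f_{-n})/2$. If $P_{\rm in}(\hat f_{-n})>\eta$, this holds because $\hat f=\hat f_{-n}$ with probability at least $\eta$.

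Suppose instead that $P_{\rm in}(\hat f_{-n})\le\eta$. Let $f_z$ and $V(z)$ be the minimizer and minimum value when the last observation is $z$. Choose a quantile $t$ with $P(V<t)\le\eta\le P(V\le t)$, and consider any $z$ with $V(z)\le t$.

- If $z$ is in the tube of $f_z$, then $f_z=\hat f_{-n}$.
- Otherwise $z$ has positive loss. Every $z'$ in the tube of $f_z$ then satisfies $V(z')<V(z)\le t$, by using $f_z$ as a competitor.

In both cases $P_{\rm in}(f_z)\le\eta$, and hence $\mathcal E(f_z)>1/2$. Such $z$ have probability at least $\eta$, which proves the claim.

Finally, $\mathrm E\min\{1,\Delta_n^2\}=\mathrm E\,\mathcal E(\hat f_{-n})$ and $\mathrm E\,\mathcal E(\hat f)\le4R$. ∎

### C.2 Proof of Proposition 1

Use the bumps of Lemma 6, with height $a=c_0m^{1/p-\beta}$. For a large constant $C_1$, choose the largest admissible $m$ with
$$a^2/m=c_0^2m^{-2\rho}\ge C_1R.$$
It exists because $R$ is small. Then $m\asymp R^{-1/(2\rho)}$ and $a^2/m\asymp R$.

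Consider the targets $f^{(0)}=0$ and $f^{(j)}=a\chi_j$ for $1\le j\le m$, all with the same inputs and noise. Independently draw a uniform test point from each set $Q_l$ of Lemma 6. Let $v^{(j)}\in\mathbb R^m$ be the unclipped predictions at these points under target $j$. By Lemma 3,
$$v^{(j)}=S\big(\phi(\xi)+h^{(j)}\big),\qquad h_i^{(j)}=f^{(j)}(x_i)+\mathrm{cl}(\xi_i)-\mathrm{cl}(\xi_i+\Delta_i^{(j)}),$$
where the matrix $S$ depends only on the inputs and test points.

For fixed $\Delta$, Cauchy–Schwarz and $\sup_uP(|\xi+u|\le\epsilon)\le\min\{\epsilon,1\}$ give
$$\mathrm E\big(\mathrm{cl}(\xi+\Delta)-\mathrm{cl}(\xi)\big)^2\le\min\big\{\Delta^2\min\{\epsilon,1\},\ 4\epsilon^2\big\}.$$
Lemma 4 therefore yields $\mathrm E\|h^{(j)}\|^2\le C(1+\epsilon)^2nR$. Let $B^2$ be 200 times this bound.

Let $\mathbf u_1,\dots,\mathbf u_m$ be the standard basis vectors and $\mathbf u_0=0$. Then
$$\mathrm E\min\{1,\|v^{(j)}-a\mathbf u_j\|^2\}\le2^{d+2}mR\le2^{d+2}a^2/C_1.$$
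Call $j$ *good* if $\|h^{(j)}\|\le B$ and $\|v^{(j)}-a\mathbf u_j\|\le a/8$. For large $C_1$, each $j$ is good with probability at least $0.99$. So with probability at least $0.97$, index $0$ and at least half of the other indices are good. Work on this event.

Let $\Pi_L,\Pi_R$ project onto the left and right singular spaces of $S$ with singular values at least $a/(8B)$. Let $D$ be their common rank. For good $j\ge1$,
$$a\|(I-\Pi_L)\mathbf u_j\|\le\frac a4+\big\|(I-\Pi_L)S(h^{(j)}-h^{(0)})\big\|\le\frac a2 .$$
Thus $D=\sum_j\|\Pi_L\mathbf u_j\|^2\ge3m/8$. Since $0$ is good, $\|\Pi_R(\phi(\xi)+h^{(0)})\|\le B$. Hence
$$\|\Pi_R\phi(\xi)\|\le2B. \tag{15}$$

On the other hand, $S$ is independent of $\xi$. Put $\sigma^2=\mathrm E\phi(\xi_1)^2$. Given $S$, the variable $\|\Pi_R\phi(\xi)\|^2$ has mean $D\sigma^2$. By Lemma 7, its variance is at most
$$D\big(\mathrm E\phi(\xi_1)^4+2\sigma^4\big)\le5D\sigma^2.$$
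Chebyshev's inequality gives
$$P\big(D\ge3m/8,\ \|\Pi_R\phi(\xi)\|^2<D\sigma^2/2\big)\le\frac{54}{m\sigma^2}.$$
Comparing with (15), either $m\sigma^2\le108$ or $3m\sigma^2/16\le4B^2$.

The minimax bound gives $nR\ge c$, so $m\sigma^2\le C(1+\epsilon)^2nR$ in both cases. Lemma 7 gives $\sigma^2\ge c\nu(\epsilon)/(1+\epsilon)^2$, which finishes the proof. ∎

### C.3 Proof of Proposition 2

We apply the argument of the van Trees inequality (Gill & Levit, 1995) to the information retained by the support vectors.

With the bumps of Lemma 6, let $A=c_0m^{-\beta}$ and $f^{\mathrm o}=\sum_ja_j\chi_j$. Draw the $a_j$ independently with density $A^{-1}\cos^2(\pi a_j/(2A))$ on $[-A,A]$. Every such target belongs to $\mathcal F$ and is bounded by $1/2$. The estimates $\hat a_j=\langle\bar f,\chi_j\rangle/\|\chi_j\|_2^2$ satisfy
$$\mathrm E\sum_j(\hat a_j-a_j)^2\le2^dmR.$$

Let $W_j$ be the score of the prior, so that $\mathrm EW_j^2=\pi^2/A^2$. Let $Y_j=\sum_i\xi_i\chi_j(x_i)$ be the score of the likelihood. Integration by parts in $a_j$ gives
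$$\mathrm E[(\hat a_j-a_j)(Y_j+W_j)]=1.$$

Let $\mathcal T$ be generated by $a$, all inputs, the index set of the support vectors, and their responses. The function $\hat f$ is $\mathcal T$-measurable, so we may replace $Y_j$ by $\mathrm E[Y_j\mid\mathcal T]$. Summing over $j$ and applying Cauchy–Schwarz gives
$$m\le CR\Big(\sum_j\mathrm E\big(\mathrm E[Y_j\mid\mathcal T]\big)^2+\frac m{A^2}\Big). \tag{16}$$

For an index set $I$, let $\hat f_I$ be the solution computed from the observations in $I$. The support vector set equals $I$ exactly when those observations lie outside the tube of $\hat f_I$ and all others lie inside it. Given $\mathcal T$, the remaining noise variables are therefore independent truncated normals. It follows that
$$\mathrm E\big(\mathrm E[Y_j\mid\mathcal T]\big)^2=\mathrm EY_j^2-\mathrm E\operatorname{Var}(Y_j\mid\mathcal T)=\sum_i\mathrm E\Big[\chi_j(x_i)^2\big(1-\operatorname{Var}(\xi_i\mid\mathcal T)\big)\Big].$$

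For a fixed number $\Delta$, let $E_\Delta=\{|\xi+\Delta|\le\epsilon\}$. By Lemma 3, $\operatorname{Var}(\xi_i\mid\mathcal T)$ is zero if $|\xi_i+\Delta_i|>\epsilon$. Otherwise it equals $\operatorname{Var}(\xi\mid E_\Delta)$ evaluated at $\Delta=\Delta_i$. Integrating over $\xi_i$ therefore replaces $1-\operatorname{Var}(\xi_i\mid\mathcal T)$ by $\iota(\Delta_i)$, where
$$\iota(\Delta)=1-P(E_\Delta)\operatorname{Var}(\xi\mid E_\Delta)=\mathrm E[\xi^2;E_\Delta^c]+\frac{(\mathrm E[\xi;E_\Delta^c])^2}{P(E_\Delta)}\in[0,1].$$

If $|\Delta|\le1/\epsilon_0$, then $E_\Delta\supset\{|\xi|\le\epsilon_0-1/\epsilon_0\}$, and Lemma 7 gives $\iota(\Delta)\le C\epsilon_0^2\nu(\epsilon_0)$. By Lemma 4, $P(|\Delta_i|>1/\epsilon_0)\le160\epsilon_0^2R$. Since $\sum_j\chi_j^2\le1$, inequality (16) becomes
$$m\le C_2R\big(n\epsilon_0^2(\nu(\epsilon_0)+R)+m/A^2\big).$$
Choose the largest admissible $m$ with $A^2\ge2C_2R$. Then $m\asymp R^{-1/(2\beta)}$, and the last term is absorbed by the left side. ∎

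### C.4 Completion of the proof

We may assume $R\le c$. The minimax bound gives $R\ge1/n$ for large $n$. If $\epsilon\le2$, Proposition 1 gives $R\ge cn^{-\gamma_{\rm lin}}$, which is stronger than required. Otherwise put $\epsilon_0=\min\{\epsilon,\sqrt{2\log n}\}$.

If $\nu(\epsilon_0)\le R$, Proposition 2 gives $R^{-2-1/(2\beta)}\le Cn\log n$. This suffices, because $2+1/(2\beta)\ge1/\gamma_{\rm svr}$ by (1).

If $\nu(\epsilon_0)>R$, then $\epsilon_0=\epsilon$, since $\nu(\sqrt{2\log n})\le1/n$. Multiplying Propositions 1 and 2 and cancelling $\nu(\epsilon)$ gives
$$R^{-1/(2\rho)-1/(2\beta)}\le C(nR)^2\log^3n .$$
Equivalently, $R^{-1/\gamma_{\rm svr}}\le Cn\log^{3/2}n$. ∎

## D Auxiliary lemmas

The facts in this section are standard.

**Lemma 5 (Basis).** *There is an orthonormal basis $(\psi_j)$ of $L^2(\Omega)$, with levels $\ell(j)\in\{0,1,\dots\}$, such that for all $\ell$ and all $f\in\mathcal F$,*
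$$\Big\|\sum_{\ell(j)=\ell}\psi_j^2\Big\|_\infty\le C(\ell+1)^d2^\ell,\qquad\sum_{\ell(j)=\ell}|\langle f,\psi_j\rangle|^p\le C(\ell+1)^d2^{-\ell\rho p}.$$

*Proof.* We use the multiwavelets of Alpert (1993). Let $\Pi_a$ be the orthogonal projection of $L^2[0,1]$ onto piecewise polynomials of degree less than $r$ on dyadic intervals of length $2^{-a}$. Put $\Pi_{-1}=0$.

In the Besov case, assign level $\ell=ad$ to the range of $\Pi_a^{\otimes d}-\Pi_{a-1}^{\otimes d}$. In the mixed case, assign level $\ell=\sum_ia_i$ to the range of $\bigotimes_i(\Pi_{a_i}-\Pi_{a_i-1})$. There are at most $(\ell+1)^d$ ranges of level $\ell$.

Each range has an orthonormal basis bounded by $C2^{\ell/2}$. Its members are supported in the boxes of a partition into boxes of volume $\asymp2^{-\ell}$, with boundedly many members per box. This proves the first bound.

For the second, we use Whitney's inequality with the averaged modulus of smoothness (DeVore & Popov, 1988). Summed over dyadic cubes, it gives
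$$\|f-\Pi_a^{\otimes d}f\|_p^p\le C2^{ad}\int_{\|h\|_\infty\le2^{-a}}\|\Delta_h^rf\|_p^p\,dh .$$
In the mixed case, apply its one-dimensional version successively in the coordinates with $a_i\ge1$, using Fubini's theorem. In both cases, the projection $g$ of $f$ onto a range of level $\ell$ satisfies $\|g\|_p\le C2^{-\ell\beta}$. Hölder's inequality on each box bounds the $\ell^p$ norm of its coefficients by $C2^{\ell(1/p-1/2)}\|g\|_p\le C2^{-\ell\rho}$. ∎

**Lemma 6 (Bumps).** *Call $m$ admissible if it is the $d$-th power of a positive integer. There is $c_0\in(0,1/2]$ with the following property. For each admissible $m$, there are functions $0\le\chi_1,\dots,\chi_m\le1$ such that:*

- *their supports are disjoint and have volume at most $1/m$;*
- *$\chi_j=1$ on a set $Q_j$ of volume at least $2^{-d}/m$;*
- *$\sum_ja_j\chi_j\in\mathcal F$ whenever $\|a\|_{\ell^p}\le c_0m^{1/p-\beta}$.*

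*Proof.* In the Besov case, rescale a fixed smooth bump to cubes of side $h=m^{-1/d}$. In the mixed case, use functions of the first coordinate on slabs of width $h=1/m$. The sum has $L^p$ norm at most $m^{-1/p}\|a\|_{\ell^p}$. Its only nonzero modulus of smoothness is at most $C\min\{1,(t/h)^r\}m^{-1/p}\|a\|_{\ell^p}$. Integrate, and use $h^{-s}=m^\beta$. ∎

**Lemma 7 (Gaussian tails).** *Uniformly in $\epsilon\ge0$:*

1. *$\nu(\epsilon)\asymp\varphi(\epsilon)/(1+\epsilon)$, and $\nu(\epsilon+t)\asymp\nu(\epsilon)$ for $|t|\le4/(1+\epsilon)$.*
2. *$\nu(\epsilon+t)\le\nu(\epsilon)e^{-t^2/2}$ for $t\ge0$, and $\mathrm E[\xi^2;|\xi|>\epsilon]\le C(1+\epsilon)^2\nu(\epsilon)$.*
3. *$\mathrm E\phi_\epsilon(\xi)^2\ge c\nu(\epsilon)/(1+\epsilon)^2$, and $\mathrm E\phi_\epsilon(\xi)^4\le3\,\mathrm E\phi_\epsilon(\xi)^2$.*

*Proof.* Item 1 follows from Mills' ratio. Item 2 follows from $\varphi(u+t)\le\varphi(u)e^{-t^2/2}$ for $u,t\ge0$. The first part of item 3 follows from item 1 with $t=1/(1+\epsilon)$. For the second part, integration by parts gives
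$$\int_0^\infty t^3(t+\epsilon)\,\varphi(t+\epsilon)\,dt=3\int_0^\infty t^2\varphi(t+\epsilon)\,dt .\qquad∎$$
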